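# Technical Report: The Worst-Case Loss of Binning on the MAC with Correlated Channel-State Information Equals the State Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how far the random binning region of Philosof, Zamir and Erez can lie from the capacity region of the two-user discrete memoryless multiple access channel with correlated states known non-causally at the encoders. For every distribution of the states on finite alphabets, the supremum of the loss in total rate, over all channels with finite input and output alphabets, is exactly $H(S_1,S_2)$. The value is the same for each fixed $k$-letter extension of the region. The worst-case sum-rate loss also stays the same when binning is combined with finite-field coset codes or quasi-group codes. The lower bound comes from an explicit sequence of channels with growing alphabets. In particular, one fair state bit known to a single encoder can cost all these schemes almost one bit per channel use.

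## I. The Problem Setup

A multiple access channel (MAC) with states is specified by a transition law $W(y|x_1,x_2,s_1,s_2)$ and a state distribution $P(s_1,s_2)$. All alphabets are finite, and logarithms are to base 2. The channel is memoryless and the pairs $S=(S_1,S_2)$ are i.i.d. We write $H_P=H(S_1,S_2)$.

Encoder $j$ maps a uniform message $M_j$ and the whole sequence $S_j^n$ to $X_j^n$. The messages are independent of each other and of the states, and the decoder sees only $Y^n$. Let $\mathcal C(W,P)$ be the capacity region under the average error probability, and let $C_\Sigma(W,P)$ be the sum capacity.

Philosof, Zamir and Erez [1] extended Gel'fand–Pinsker binning [2] to this model. Their inner bound $\mathcal R(W,P)$ is the closed convex hull of the nonnegative rate pairs that satisfy

$$
\begin{aligned}
R_1&\le I(U_1;Y|U_2)-I(U_1;S_1|U_2),\\
R_2&\le I(U_2;Y|U_1)-I(U_2;S_2|U_1),\\
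R_1+R_2&\le I(U_1,U_2;Y)-I(U_1,U_2;S)
\end{aligned}\tag{1}
$$

for some law $P(s_1,s_2)P(u_1,x_1|s_1)P(u_2,x_2|s_2)W(y|x_1,x_2,s_1,s_2)$. Applying it to $k$ channel uses at a time gives $\mathcal R_k=\frac1k\mathcal R(W^k,P^k)$, and $\mathcal R\subseteq\mathcal R_k\subseteq\mathcal C$. The loss in total rate is

$$
\Delta_k(W,P)=\max_{R\in\mathcal C}\ \min_{R'\in\mathcal R_k}\big(|R_1-R_1'|+|R_2-R_2'|\big).
$$

Structured codes can improve on (1) [4]–[6]. We treat them together with binning through a single expression. Bold letters denote blocks of length $k$. A *test distribution of order $k$* has the form

$$
P^k(\mathbf s)\,P(q|\mathbf s)\,P(u_1,v_1,\mathbf x_1|q,\mathbf s)\,P(u_2,v_2,\mathbf x_2|q,\mathbf s)\,W^k(\mathbf y|\mathbf x_1,\mathbf x_2,\mathbf s),\tag{2}
$$

where $Q,U_1,U_2$ have arbitrary finite alphabets and $V_1,V_2$ lie in an arbitrary finite abelian group. With $U=(U_1,U_2)$ and $V_+=V_1+V_2$, put

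$$
\begin{aligned}
\Psi={}&I(U;\mathbf Y|Q)-I(U;\mathbf S|Q)+\min_{j=1,2}H(V_j|Q,U_j,\mathbf S)-H(V_+|Q,U,\mathbf Y)\\
&-\big[I(Q;\mathbf S)-I(Q;\mathbf Y)\big]^+ .
\end{aligned}\tag{3}
$$

Let $\Psi_k(W,P)$ be the supremum of $\Psi/k$ over all test distributions of order $k$. We do not claim that $\Psi_k$ is achievable; note that (2) lets each encoder see both states. It is an upper bound on the sum rates of the following schemes, each applied to $k$ letters.

- *Binning.* With $Q,V_1,V_2$ constant, (3) is the sum constraint in (1). Taking $Q$ independent of $\mathbf S$ adds coded time sharing.
- *Binning with nested coset codes.* With $Q$ constant and $V_1,V_2$ in a finite field, (3) is the sum constraint of Padakandla and Pradhan [5, Sec. VII].
- *Binning with quasi-group codes.* The sum constraint of Heidari, Shirani and Pradhan [6, Thm. 2] is at most (3). To see this, keep only $t=r$ in the maximum that appears there. The ratio of entropies in it is then at least 1, since a sum of independent variables has at least the entropy of each summand.

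## II. Main Result

The next theorem gives the largest possible improvement on (1) for each state distribution.

**Theorem 1.** *For every distribution $P$ on finite state alphabets and every fixed $k\ge1$,*

$$
\sup_W\Delta_k(W,P)=\sup_W\big[C_\Sigma(W,P)-\Psi_k(W,P)\big]=H(S_1,S_2),
$$

*where $W$ ranges over all channels with finite input and output alphabets.*

Thus $\mathcal R_k$ is the capacity region of every channel only when the states are deterministic. The upper bound is an adaptation of a genie argument of Jafar [3, Sec. 6], which was stated for independent states. The main contribution is the matching lower bound, for which one sequence of channels serves all $P$ and all $k$.

**Theorem 2.** *Fix $\mathcal S_1,\mathcal S_2$ and let $h=\log(|\mathcal S_1||\mathcal S_2|)$. Let $\kappa\ge2$ be a power of two with $4^\kappa\ge16\kappa+4h2^\kappa$. There is an explicit finite channel $W_\kappa$, depending only on $\kappa$ and the state alphabets, such that for all $P$ and all $k\ge1$,*

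$$
4\kappa-2(\kappa+3)2^{-\kappa/2}\ \le\ C_\Sigma(W_\kappa,P)\ \le\ 4\kappa,\tag{4}
$$

$$
\Psi_k(W_\kappa,P)\ \le\ 4\kappa-H_P+7\sqrt{(h+1)2^{kh}/\kappa}.\tag{5}
$$

The alphabets and the capacity of $W_\kappa$ grow with $\kappa$. The theorems therefore concern the additive loss. They do not determine the worst ratio of rates, or the worst loss for prescribed input alphabets.

*Proof of Theorem 1.* Every pair in $\mathcal R_k$ has sum at most $\Psi_k$, and $\mathcal R\subseteq\mathcal R_k$. Hence

$$
C_\Sigma-\Psi_k\le\Delta_k\le\Delta_1 .
$$

Letting $\kappa\to\infty$ in Theorem 2 shows that both suprema are at least $H_P$. It remains to prove $\Delta_1\le H_P$.

Take a sequence of reliable codes of rates $(R_1,R_2)$. Time indices are written in parentheses, and $Q(i)$ denotes all the state pairs except $S(i)$. The outputs are independent given $(M_1,M_2,S^n)$, so Fano's inequality gives, with $\epsilon_n\to0$,

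$$
n(R_1-\epsilon_n)\le\sum_{i}I(M_1;Y(i)|M_2,S^n)\le\sum_i\big[I(M_1;Y(i)|M_2,Q(i))+H_P\big].
$$

The same argument applies to $R_2$ and to $R_1+R_2$. Let $c_1,c_2,c_{12}$ be the averages over $i$ of

$$
I(M_1;Y(i)|M_2,Q(i)),\qquad I(M_2;Y(i)|M_1,Q(i)),\qquad I(M_1,M_2;Y(i)|Q(i)).
$$

Then $R_1,R_2,R_1+R_2$ exceed $c_1,c_2,c_{12}$, respectively, by at most $H_P+\epsilon_n$.

For each $i$ and each value of $Q(i)$, the choice $U_j=M_j$ is admissible in (1). These auxiliaries are independent of each other and of $S(i)$, so the subtracted terms vanish. Averaging the corner points of the resulting pentagons shows that $\mathcal R$ contains the pentagon with bounds $c_1,c_2,c_{12}$, and that $c_{12}\le c_1+c_2$.

Replace each $R_j$ by $\min(R_j,c_j)$, and scale the pair down if its sum exceeds $c_{12}$. This gives a pair $R'\in\mathcal R$ with $R_j'\le R_j$ and

$$
R_1'+R_2'=\min\{R_1+R_2,\ c_1+R_2,\ R_1+c_2,\ c_{12}\}\ge R_1+R_2-H_P-\epsilon_n .
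$$

Letting $n\to\infty$ gives $\Delta_1\le H_P$. ∎

The idea behind Theorem 2 is as follows. The channel writes the current states into tables supplied by the users, and adds a hash of these tables to its output. The hash is keyed by two further inputs. These keys carry so much rate that the users must keep them almost uniform, and then neither user can steer the hash. On a short block the hash reveals the states, and their entropy is lost. On a long block one table can hold many states, and a single pilot symbol removes the hash.

The hash is the inner-product two-source extractor of Chor and Goldreich [7]. The conditionally independent trials used below are a device from Tao's entropic Balog–Szemerédi–Gowers lemma [8]. All estimates we need are proved here.

*Proof of Theorem 2.* Set

$$
m=2^\kappa,\qquad L=2^{\kappa/2},\qquad N=m^2,\qquad p=\kappa/N .
$$

The assumption on $\kappa$ reads $N\ge16\kappa+4mh$. Let $\mathbb F=GF(m^2)$ and $\mathbb K=GF(2^N)$. Since $2\kappa$ divides $N$, we have $\mathbb F\subset\mathbb K$, and the trace $\mathrm{Tr}:\mathbb K\to\mathbb F$ is additive and onto. Write $\mathbb F=\mathcal A_1\oplus\mathcal A_2$ as a direct sum of additive subgroups of size $m$. Fix an injection $\iota$ from pairs of functions $(f_1,f_2)$, where $f_j:\mathcal A_j\to\mathcal S_j$, into $\mathbb K$. It exists because $mh\le N$.

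- *The channel.* The input of user $j$ is $x_j=(a_j,f_j,b_j)$. It consists of an *address* $a_j\in\mathcal A_j$, a *table* $f_j:\mathcal A_j\to\mathcal S_j$ and a *key* $b_j\in\mathbb K$. The channel overwrites the entry $f_j(a_j)$ by $s_j$. Call the resulting table $\tilde f_j$, and put $\zeta=\iota(\tilde f_1,\tilde f_2)$. The channel draws a uniform seed $\Lambda=(\Lambda_1,\Lambda_2)\in\mathbb K^2$ and an independent bit $J\sim\mathrm{Bernoulli}(p)$. The output is $Y=(\Lambda,J,Z,E)$, where

$$
Z=a_1+a_2+\mathrm{Tr}\big(\zeta b_1b_2+\Lambda_1b_1+\Lambda_2b_2\big),\qquad
E=\begin{cases}(b_1,b_2),&J=1,\\ *,&J=0.\end{cases}\tag{6}
$$

- *Codebooks.* Divide time into frames of $L$ channel uses. Each user sends one key per frame, and its sequence of keys is a codeword of an erasure code. In each frame user $j$ also selects distinct addresses $a_j(1),\dots,a_j(L)$ with $a_j(1)=0$. This selection carries the rest of its message.

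- *Encoder of user $j$.* In each frame, form a table with $f_j(a_j(i))=s_j(i)$ for $i=1,\dots,L$, filling the other entries with a fixed symbol. At the $i$th use of the frame, send $(a_j(i),f_j,b_j)$.

- *Decoder.* Recover all the keys from the outputs $E$. Overwriting does not change the tables, so $\zeta$ is constant within a frame. Remove the seed terms from $Z(i)$. The first symbol of the frame then gives $\mathrm{Tr}(\zeta b_1b_2)$. The other symbols give $a_1(i)+a_2(i)$, which determines both addresses.

*Analysis of the code.* The keys of a frame are delivered with probability $1-(1-p)^L\ge Lp(1-Lp/2)$, independently across frames and whatever the states are. Since $\kappa\le L$, each user's keys can reliably carry any rate below

$$
Np(1-Lp/2)=\kappa-\frac{\kappa^2}{2L^3},
$$

and this exceeds $\kappa-1/L$. There are at least $(m-L)^{L-1}$ address selections, so the addresses carry rate at least

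$$
\Big(1-\frac1L\Big)\Big(\kappa+\log\Big(1-\frac1L\Big)\Big)\ge\kappa-\frac{\kappa+2}{L}.
$$

Adding the two users' rates gives the lower bound in (4). The upper bound follows from Fano's inequality, because $(\Lambda,J)$ is independent of the inputs and $H(Z,E|\Lambda,J)\le2\kappa+2pN=4\kappa$ at each channel use.

*Analysis of the test distributions.* Fix $P$, $k$ and a test distribution (2) for $W_\kappa$. Write $A_j(i),\tilde F_j(i),B_j(i)$ for the random address, overwritten table and key at time $i$. Let $\eta=kh$, so that $\mathbf S$ takes at most $2^\eta$ values. We may assume

$$
\Psi\ge4k\kappa-\eta,\tag{7}
$$

since otherwise $\Psi/k<4\kappa-H_P$.

**Step 1: two bounds on $\Psi$.** Put

$$
T=(Q,U,V_+),\qquad d=H(V_+|Q,U,\mathbf S)-\min_jH(V_j|Q,U_j,\mathbf S).
$$

The pairs $\Theta_j=(U_j,V_j)$, $j=1,2$, are independent given $(Q,\mathbf S)$. Hence $H(V_1|Q,U_1,\mathbf S)=H(V_+|Q,U,\mathbf S,V_2)$, and likewise with the users exchanged. It follows that

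$$
d=\max_jI(V_j;V_+|Q,U,\mathbf S)\ge0.\tag{8}
$$

By the chain rule,

$$
\Psi=I(T;\mathbf Y|Q)-I(T;\mathbf S|Q)-d-[I(Q;\mathbf S)-I(Q;\mathbf Y)]^+ .
$$

Therefore

$$
\Psi\le I(T;\mathbf Y|Q)-d\qquad\text{and}\qquad\Psi\le I(T;\mathbf Y)-I(T;\mathbf S).\tag{9}
$$

**Step 2: the keys are nearly uniform.** The channel noise $(\boldsymbol\Lambda,\mathbf J)$ is independent of $T$ and of the inputs, so

$$
I(T;\mathbf Y|Q)\le H(\mathbf Z,\mathbf E|Q,\boldsymbol\Lambda,\mathbf J)\le4k\kappa-p\sum_{i,j}\big[N-H(B_j(i)|Q)\big].
$$

Combining this with (7) and the first bound in (9) gives

$$
d\le\eta,\qquad H(B_j(i)|Q,\mathbf S)\ge N-\frac\eta p-\eta\ge N-\frac{2\eta N}{\kappa}.\tag{10}
$$

Call $B_j(i)$ *heavy* if the value it takes has conditional probability greater than $2^{-3N/4}$ given $(Q,\mathbf S)$. For each $(q,\mathbf s)$ there are at most $2^{3N/4}$ such values. Thus

$$
H(B_j(i)|Q,\mathbf S)\le1+N-\frac N4\Pr(B_j(i)\text{ is heavy}).
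$$

With (10) and $N\ge4\kappa$, this yields

$$
\Pr(B_j(i)\text{ is heavy})\le\frac{8\eta+1}{\kappa}.\tag{11}
$$

**Step 3: a second trial.** Given $T$, draw $(\mathbf S',V_1',V_2',\mathbf X_1',\mathbf X_2')$ as an independent copy of $(\mathbf S,V_1,V_2,\mathbf X_1,\mathbf X_2)$. Primes will mark all quantities computed from this copy. Compute $\mathbf Z'$ by (6) with the *same* seeds $\boldsymbol\Lambda$, which are independent of $T$ and of both trials. Since $V_1'+V_2'=V_1+V_2$, we can define

$$
D=V_1-V_1'=V_2'-V_2,\qquad\Omega=(Q,\mathbf S,\mathbf S',D).
$$

We claim that

$$
I(\Theta_1,\Theta_2;\mathbf S',D\,|\,Q,\mathbf S)\le4\eta.\tag{12}
$$

Indeed,

$$
\begin{align}
I(\Theta_1;\mathbf S',D|Q,\mathbf S,\Theta_2)
&=H(\mathbf S',V_2'|Q,\mathbf S,\Theta_2)-H(\mathbf S',V_2'|T)\tag{13}\\
&\le H(\mathbf S,V_2|Q,U_2)-H(\mathbf S,V_2|T)\tag{14}\\
&\le\eta+H(V_2|Q,U,\mathbf S)-H(V_2|Q,U,V_+,\mathbf S)\tag{15}\\
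&\le\eta+d.\tag{16}
\end{align}
$$

Here (13) holds because $D$ and $V_2'$ determine each other given $V_2$, and the second trial depends on the first only through $T$. Inequality (14) drops conditioning and uses the equality of the laws of the two trials. Inequality (15) uses $H(\mathbf S)\le\eta$ and the independence of $\Theta_1,\Theta_2$ given $(Q,\mathbf S)$. Finally, (16) follows from (8).

The same bound holds with the users exchanged. Conditional independence also gives $I(\Theta_1;\mathbf S',D|Q,\mathbf S)\le I(\Theta_1;\mathbf S',D|Q,\mathbf S,\Theta_2)$. The chain rule and $d\le\eta$ now give (12).

We compare the joint law $\Pr$ of the two trials with a law $\widetilde{\Pr}$ in which the users are decoupled. It is defined as follows.

1. Draw $\Omega$ from its true law.
2. Draw $\Theta_1,\Theta_2$ independently from $P(\theta_j|Q,\mathbf S)$. Set $V_1'=V_1-D$ and $V_2'=V_2+D$.
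3. Draw the four inputs independently: $\mathbf X_j$ from $P(\mathbf x_j|Q,\mathbf S,U_j,V_j)$, and $\mathbf X_j'$ from the same kernel evaluated at $(Q,\mathbf S',U_j,V_j')$. The kernels are fixed arbitrarily at conditions of probability zero.

The two laws differ only in the conditional distribution of $(\Theta_1,\Theta_2)$ given $\Omega$. Their relative entropy is therefore the left side of (12):

$$
D_{\rm KL}\big(\Pr\,\|\,\widetilde{\Pr}\big)\le4\eta.\tag{17}
$$

Under $\widetilde{\Pr}$ and given $\Omega$, the pairs $(\mathbf X_1,\mathbf X_1')$ and $(\mathbf X_2,\mathbf X_2')$ are independent, and $\mathbf X_j$ has the law $P(\mathbf x_j|Q,\mathbf S)$.

**Step 4: the hash rarely collides.** Fix a time $i$ and omit it from the notation. Let $\mathcal E$ be the event that neither $B_1$ nor $B_2$ is heavy, that $\zeta\ne\zeta'$, and that

$$
\mathrm{Tr}\big((\zeta+\zeta')B_1B_2\big)=A_1+A_2+A_1'+A_2'.\tag{18}
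$$

Recall that the fields have characteristic 2. We first bound $\widetilde{\Pr}(\mathcal E|\Omega)$.

Given $\Omega$, the tuple $\omega_j=(A_j,\tilde F_j,A_j',\tilde F_j')$ is a function of $(\mathbf X_j,\mathbf X_j')$. It takes at most $(m|\mathcal S_j|^m)^2$ values. Define

$$
\mu_j(\omega,b)=\widetilde{\Pr}(\omega_j=\omega,\ B_j=b,\ B_j\text{ not heavy}\mid\Omega),\qquad\mu_j(\omega)=\sum_b\mu_j(\omega,b).
$$

Then $\mu_j(\omega,b)\le2^{-3N/4}$.

Fix values of $\omega_1,\omega_2$ for which $c=\zeta+\zeta'\neq0$. They also fix the right side of (18). For a nontrivial additive character $\chi$ of $\mathbb F$, the matrix $[\chi(\mathrm{Tr}(cb_1b_2))]_{b_1,b_2}$ has entries $\pm1$ and orthogonal rows. Its operator norm is thus $2^{N/2}$, and

$$
\begin{aligned}
\Big|\sum_{b_1,b_2}\mu_1(\omega_1,b_1)\mu_2(\omega_2,b_2)\chi(\mathrm{Tr}(cb_1b_2))\Big|
&\le2^{N/2}\|\mu_1(\omega_1,\cdot)\|_2\,\|\mu_2(\omega_2,\cdot)\|_2\\
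&\le2^{-N/4}\sqrt{\mu_1(\omega_1)\mu_2(\omega_2)}.
\end{aligned}
$$

Expand the indicator of (18) in the $m^2$ characters of $\mathbb F$, and sum over $\omega_1,\omega_2$. By Cauchy–Schwarz, $\sum_\omega\sqrt{\mu_j(\omega)}\le m|\mathcal S_j|^m$. We obtain

$$
\widetilde{\Pr}(\mathcal E|\Omega)\le m^{-2}+2^{-N/4}m^22^{mh}\le2m^{-2},
$$

where the last inequality uses $N\ge16\kappa+4mh$.

Data processing gives $D_{\rm KL}(\Pr\|\widetilde{\Pr})\ge\Pr(\mathcal E)\log\big(1/\widetilde{\Pr}(\mathcal E)\big)-1$. By (17),

$$
\Pr(\mathcal E)\le\frac{4\eta+1}{2\kappa-1}\le\frac{4\eta+1}{\kappa}.\tag{19}
$$

Now consider the event that $Z=Z'$ and $S\ne S'$ at time $i$. There are three cases.

- *The keys differ:* $(B_1,B_2)\ne(B_1',B_2')$. The seed then makes $Z+Z'$ uniform on $\mathbb F$, so this case contributes at most $m^{-2}$.
- *The keys agree and $\zeta=\zeta'$.* Then $Z=Z'$ forces $A_j=A_j'$ for both users, and the overwritten tables agree. Hence $S_j=\tilde F_j(A_j)=\tilde F_j'(A_j')=S_j'$, so this case cannot occur.
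- *The keys agree and $\zeta\ne\zeta'$.* Then $Z=Z'$ is exactly (18). Either a key is heavy or $\mathcal E$ occurs.

By (11), (19) and $m^{-2}\le1/\kappa$, the event has probability at most $(20\eta+4)/\kappa$. A union bound over the $k$ times gives

$$
\pi:=\Pr(\mathbf Z=\mathbf Z',\ \mathbf S\ne\mathbf S')\le\frac{k(20\eta+4)}{\kappa}.\tag{20}
$$

**Step 5: from collisions to entropy.** Given $(T,\boldsymbol\Lambda)$, the pairs $(\mathbf S,\mathbf Z)$ and $(\mathbf S',\mathbf Z')$ are i.i.d. Define the random variables

$$
\alpha=P(\mathbf S|T),\qquad\beta=\Pr(\mathbf Z'=\mathbf Z,\ \mathbf S'\ne\mathbf S\mid T,\boldsymbol\Lambda,\mathbf S,\mathbf Z).
$$

They satisfy $\mathbb E[1/\alpha]\le2^\eta$ and $\mathbb E\beta=\pi$. Splitting according to whether $\mathbf S'=\mathbf S$ gives

$$
P(\mathbf Z|T,\boldsymbol\Lambda)=\Pr(\mathbf Z'=\mathbf Z\mid T,\boldsymbol\Lambda,\mathbf S,\mathbf Z)\le\alpha+\beta .
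$$

Using $\ln(1+x)\le\sqrt x$ and Cauchy–Schwarz, we get

$$
H(\mathbf Z|T,\boldsymbol\Lambda)\ge H(\mathbf S|T)-\mathbb E\log\Big(1+\frac\beta\alpha\Big)\ge H(\mathbf S|T)-\sqrt{2^\eta\pi}\,\log e.\tag{21}
$$

On the other hand,

$$
I(T;\mathbf Y)=H(\mathbf Z,\mathbf E|\boldsymbol\Lambda,\mathbf J)-H(\mathbf Z,\mathbf E|T,\boldsymbol\Lambda,\mathbf J)\le4k\kappa-H(\mathbf Z|T,\boldsymbol\Lambda).
$$

Insert this and (21) into the second bound in (9). Since $H(\mathbf S|T)+I(T;\mathbf S)=kH_P$,

$$
\Psi\le4k\kappa-kH_P+\sqrt{2^\eta\pi}\,\log e .
$$

By (20), $\pi\le20k^2(h+1)/\kappa$. Dividing by $k$ and using $\sqrt{20}\log e<7$ proves (5). ∎

## III. Special Cases

We specialize Theorem 1 to the two cases considered in [1], and to the case of one informed encoder. In each case the worst case is taken over finite channels, with the state distribution and $k$ fixed.

I. *Single state.* For $S_1=S_2=S$ the worst-case loss is $H(S)$. This contrasts with the Gaussian channel with common interference, where binning achieves the interference-free capacity region [1, Sec. III].

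With a common state, the encoders could first select a common codeword $Q$ from the state and then bin on top of it. Decoding all three codewords leads to the sum constraints $I(U;Y|Q)-I(U;S|Q)$ and $I(Q,U;Y)-I(Q,U;S)$. Their minimum is (3) with $V_1,V_2$ constant, so the common layer does not reduce the worst-case loss.

II. *Independent states.* Here (1) is the region of Jafar [3], and the worst-case loss is $H(S_1)+H(S_2)$.

Philosof and Zamir [4] showed that this region can be strictly smaller than the capacity region. Their example is the binary doubly dirty MAC, with two independent fair state bits and Hamming cost $\tau\le1/2$. Its sum capacity is the binary entropy $h_b(\tau)$, and binning achieves at least $[2h_b(\tau)-1]^+$. The loss there is at most half a bit, and linear codes recover all of it. For the same two state bits, the loss on $W_\kappa$ tends to two bits. In the limit, the finite-field coset codes of [5] and the quasi-group codes of [6] recover none of it.

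III. *One informed encoder.* For constant $S_2$, (1) with coded time sharing contains the inner bound of Kotagiri and Laneman [9], and the worst-case loss is $H(S_1)$. Their bound therefore misses the sum capacity of some channel for every nondeterministic state. When $S_1$ is one fair bit, the loss can be arbitrarily close to one bit per channel use.

Single-letter binning is optimal for one user [2], and also when the informed encoder knows the other user's message [10]. For the Gaussian channel with one informed encoder and independent messages, a single-letter scheme achieves the sum capacity [11]. Theorem 2 shows that for general discrete channels with independent messages, binning over any fixed number of letters can lose arbitrarily close to the whole entropy of the state.
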